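# Layer Composability Checking: A Stride Dichotomy for Square Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hattori, Kobayashi and Sato suggest a refinement predicate `composable` for lists of neural network layers, and their gradual type system accepts a cast only if its refinements are satisfiable. We ask when satisfiability of this predicate can be decided. The lists are drawn from a finite library of convolutions and transposed convolutions, each with fixed channel counts and with the same kernel, stride and padding on all axes. The answer depends only on the set of strides that the two kinds of layers may use. If the strides are powers of one integer, then in every dimension the relation between input and output shapes is recognized by a finite transducer, which can be computed from the library. For every other finite set of strides, such as $\{2,3\}$, there is a fixed library for which the problem is undecidable, even for concrete square shapes. The second result follows from an exact description of the size maps that networks with such strides compute.

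## 1 Introduction

**Lists of Layers and Their Difficulties.** Deep learning programs often build a network by passing a list of layers to a combinator such as `Layer.sequential`. The shape checker GraTen [14] does not yet infer refinements for such lists. As a remedy, its authors sketch a predicate $\mathtt{composable}(x,S_1,S_2)$, stating that the layers in the list $x$, applied in order, turn a tensor of shape $S_1$ into one of shape $S_2$ [14, Section 5.3].

This predicate interacts with their rule (Cast-Base), which admits a cast between base types only if some value satisfies both refinements. Suppose that a list is known only to consist of layers from a given library, and is cast to $\{x\mid\mathtt{composable}(x,S_1,S_2)\}$. The checker must then answer the following question.

> Does some list of layers from the library map $S_1$ to $S_2$?

The question also arises without lists. If a loop chooses its next layer according to the data, the question is whether a shape assertion placed after the loop can ever succeed.

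At first sight the problem looks tame. A layer changes a size $n$ to $\sigma n+b$ or $\lfloor (n+b)/\sigma\rfloor$ for constants $\sigma$ and $b$, so there is no non-linear arithmetic. These maps are monotone, and a layer never rejects a size for being too large or for having the wrong remainder. Without the division, the one-dimensional problem is a form of reachability in affine register machines, which is decidable [11,15].

**Overview of Our Results.** We determine the decidability of the question for every finite set of strides. Throughout, layers are *square*: they treat all spatial axes alike, although the tensors themselves may be rectangular.

*Rounding as a Test.* Consider the network in Figure 1, which uses strides 2 and 3.

```
let halve x =
  x |> conv_transpose ~stride:3 ~ksize:5    (* n -> 3n + 2 *)
    |> conv ~stride:2 ~ksize:2              (* n -> n / 2  *)
    |> conv ~stride:2 ~ksize:2              (* n -> n / 2  *)
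    |> conv_transpose ~stride:2 ~ksize:3    (* n -> 2n + 1 *)
    |> conv ~stride:3 ~ksize:3              (* n -> n / 3  *)
```

**Fig. 1.** A network that divides exactly or records that it could not.

It maps the sizes $1,2,\dots,8$ to $1,1,1,2,3,3,3,4$. In general, it halves multiples of 4 and sends every other size to an odd number. Let the size $2N$ represent the number $N$, and let odd sizes represent failure. The network then divides $N$ by 2, fails if $N$ is odd, and never undoes a failure.

*Mixed Strides.* The example is an instance of a general fact. If the strides are not all powers of one integer, networks compute *every* monotone size map that has the periodicity forced by those strides. They can therefore simulate counter machines.

*One Base.* If all strides are powers of $k$, the shapes that a library connects are described by a finite transducer on base-$k$ digits. This holds for lists of any length, in which upsampling and downsampling may alternate freely. It covers the common case where all strides are 1, 2 or 4.

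Our contributions are (i) a characterization of the size maps of networks with mixed strides (Section 3.1), (ii) undecidability of composability for every mixed set of strides (Section 3.2), and (iii) a transducer construction, and hence a decision procedure, for all remaining sets of strides (Section 4). The proofs of the lemmas are in Appendix A.

## 2 Layers and Composability

Since [14] only sketches `composable`, we first fix its meaning. We write $\mathbb N=\{0,1,\dots\}$ and $\mathbf 1=(1,\dots,1)$. Order, minimum of two vectors and rounding are taken coordinatewise, and $\min v$ is the least entry of $v$.

### 2.1 Layers

Fix a number $d\ge1$ of spatial axes. A *shape* is a list $[c;n_1;\dots;n_d]$ of positive integers, where $c$ is the channel count. We omit the batch axis, which layers leave unchanged.

A convolution and a transposed convolution with kernel size $\kappa\ge1$, stride $\sigma\ge1$ and padding $\pi\ge0$ change a size $n$ to
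$$\lfloor (n+2\pi-\kappa)/\sigma\rfloor+1\qquad\text{and}\qquad (n-1)\sigma-2\pi+\kappa,$$
respectively [10]. Since $2\pi-\kappa$ can be any integer, these are exactly the maps
$$n\mapsto\lfloor (n+b)/\sigma\rfloor\qquad\text{and}\qquad n\mapsto\sigma n+b\qquad(b\in\mathbb Z).$$

A *layer* is a triple $(c,f,c')$, where $f$ is one of these maps. It sends $[c;n_1;\dots;n_d]$ to $[c';f(n_1);\dots;f(n_d)]$ if every $f(n_i)$ is positive, and is undefined otherwise. A *library* is a finite set of layers.

### 2.2 The Composability Problem

For a list $x$ of layers, $\mathtt{composable}(x,S_1,S_2)$ holds if applying them in order to $S_1$ is defined and yields $S_2$. The *composability problem* takes a library and two shapes, and asks whether this holds for some list of layers from the library, repetitions allowed. For channel counts $c,c'$, we write $R_{c,c'}\subseteq\mathbb N^d\times\mathbb N^d$ for the set of pairs $(v,v')$ such that some list from the library maps $[c;v]$ to $[c';v']$.

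Let $\mathcal S$ be a finite nonempty set of integers greater than 1. An *$\mathcal S$-library* is one whose layers, of either kind, have strides in $\mathcal S\cup\{1\}$. We say that $\mathcal S$ has *one base* if its members are all powers of a single integer, and is *mixed* otherwise.

Let $\Pi$ be the set of primes dividing some member of $\mathcal S$, and let $G$ be the multiplicative group of rationals generated by $\mathcal S$. We write $\mathrm{ord}_\ell(\gamma)$ for the exponent of the prime $\ell$ in $\gamma$. By unique factorization, $\mathcal S$ is mixed exactly when two of the vectors $(\mathrm{ord}_\ell(\sigma))_{\ell\in\Pi}$, $\sigma\in\mathcal S$, are not proportional.

## 3 Mixed Strides

We first describe what a single network can do to a size, and then use the description to simulate counter machines.

### 3.1 Size Maps

Let $\mathcal F$ be the set of maps $\mathbb Z\to\mathbb Z$ obtained by composing translations, maps $x\mapsto\sigma x$ and maps $x\mapsto\lfloor x/\sigma\rfloor$, for $\sigma\in\mathcal S$. Every $\gamma\in G$ is a quotient $a/a'$ of two products of strides. Hence $\mathcal F$ contains $x\mapsto\lfloor\gamma x\rfloor$ and $x\mapsto\lceil\gamma x\rceil=\lfloor(ax+a'-1)/a'\rfloor$.

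Call $F:\mathbb Z\to\mathbb Z$ *$\mathcal S$-periodic* if there are positive integers $D$ and $A$ such that all prime factors of $D$ lie in $\Pi$, $A/D\in G$, and
$$F(x+D)=F(x)+A\quad\text{for all }x.$$
"Monotone" will mean nondecreasing. Let $\mathcal H_K$ be the set of monotone maps $H$ with $H(x+K)=H(x)+K$ for all $x$. For $K\ge2$, its basic members are the *nudges* $e_{K,r}$, which add 1 to the integers congruent to $r$ modulo $K$ and fix all others.

**Lemma 1.** *For $K\ge2$, every map in $\mathcal H_K$ is a composition of translations and nudges $e_{K,r}$.*

A nudge results from scaling up and then down by the same factor.

**Lemma 2.** *Let $\rho\in G$ with $\rho>1$, and let $m\ge2$ be its denominator in lowest terms. Then $e_{m,0}(x)=\lfloor\lfloor\rho x\rfloor/\rho\rfloor+1$, and $\mathcal H_m\subseteq\mathcal F$.*

This does not supply all periods. For $\mathcal S=\{2,3\}$, no $\rho>1$ has a denominator divisible by 6. The next lemma provides a second scaling that turns an arbitrary period into one that Lemma 2 supplies. For $\{2,3\}$, one can take $\rho=3/2$ and $\lambda=4/3$.

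**Lemma 3.** *If $\mathcal S$ is mixed, there are $\rho,\lambda\in G$, both greater than 1, such that $\mathrm{ord}_\ell(\rho)\cdot\mathrm{ord}_\ell(\lambda)<0$ for every $\ell\in\Pi$.*

**Theorem 1 (Size maps).** *Let $\mathcal S$ be mixed. A map $\mathbb Z\to\mathbb Z$ belongs to $\mathcal F$ if and only if it is monotone and $\mathcal S$-periodic.*

*Proof.* The generators of $\mathcal F$ are monotone and $\mathcal S$-periodic. If two maps have periods $(D,A)$ and $(D',A')$, their composition has period $(DD',AA')$. This proves one direction.

Conversely, take $\rho$ and $\lambda$ from Lemma 3. Let $\Pi_-$ be the set of primes in the numerator of $\lambda$. It is nonempty, and it is also the set of primes in the denominator of $\rho$. If all prime factors of $K$ lie in $\Pi_-$, then $K$ divides the denominator $m\ge 2$ of some power of $\rho$. Lemma 2 then gives $\mathcal H_K\subseteq\mathcal H_m\subseteq\mathcal F$.

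Let $F$ be monotone with period $(D,A)$. Put $\gamma=\lambda^j$ and $\gamma'=\gamma D/A$, both in $G$. Every prime in $\Pi\setminus\Pi_-$ has a negative exponent in $\lambda$. So for large $j$, the numerator $K$ of $\gamma D$ in lowest terms has prime factors only in $\Pi_-$, and $\gamma'\ge1$. After multiplying $D$ and $A$ by the denominator of $\gamma D$, we have $K=\gamma D=\gamma'A$. Define
$$H(z)=\big\lceil\gamma' F(\lfloor z/\gamma\rfloor)\big\rceil .$$
This map is monotone and satisfies $H(z+K)=H(z)+K$, so $H\in\mathcal F$.

For every $\theta\ge1$ and integer $x$, we have $\lfloor\lceil\theta x\rceil/\theta\rfloor=x$. Applying this to $\gamma$ and $\gamma'$ gives $F(x)=\lfloor H(\lceil\gamma x\rceil)/\gamma'\rfloor$. Hence $F\in\mathcal F$. ∎

*Remark 1.* With one base $k$, every member of $\mathcal F$ has the form $k^i\lfloor(x+a)/k^j\rfloor+b$, because this form is preserved by adding a constant, multiplying by $k$, and dividing by $k$ with rounding down. All nonzero jumps of such a map are equally spaced, so the map of Figure 1 does not occur.

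The requirement that intermediate sizes be positive costs nothing.

**Lemma 4.** *For every $F\in\mathcal F$, there is a sequence of layer maps with strides in $\mathcal S\cup\{1\}$ whose composition is $F$, and whose intermediate values are all positive whenever $n\ge1$ and $F(n)\ge1$, where $n$ is the input.*

### 3.2 Undecidability

Following Minsky, we store two counters as exponents. The strides need not be coprime, so we first choose suitable bases.

**Lemma 5.** *If $\mathcal S$ is mixed, $G$ contains integers $u_1,u_2\ge2$, each having a prime factor that does not divide the other.*

Thus $N=u_1^{a_1}u_2^{a_2}$ determines $(a_1,a_2)\in\mathbb N^2$, and $u_i$ divides $N$ exactly when $a_i>0$.

**Theorem 2 (Undecidability).** *Let $\mathcal S$ be mixed and $d\ge1$. There are an $\mathcal S$-library, channel counts $c,c'$ and a size $w$ such that $\{n\mid(n\mathbf 1,w\mathbf 1)\in R_{c,c'}\}$ is complete for the recursively enumerable sets.*

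*Proof.* The set is clearly recursively enumerable. For hardness, fix a two-counter machine whose transitions increment a counter, decrement a positive counter, or test a counter for zero. It can be chosen so that the set of $a$ for which state $c$ with counters $(a,0)$ reaches state $c'$ with counters $(0,0)$ is complete [17].

On $N=u_1^{a_1}u_2^{a_2}$, every transition acts by rules of the form $Dj+r\mapsto Aj+r$, where $j$ ranges over the integers:

| Transition on counter $i$ | $D$ | $A$ | $r$ |
|---|---|---|---|
| increment | $1$ | $u_i$ | $0$ |
| decrement | $u_i$ | $1$ | $0$ |
| zero test | $u_i$ | $u_i$ | one rule for each of $1,\dots,u_i-1$ |

Fix $w\in\mathcal S$. For each rule, define $F:\mathbb Z\to\mathbb Z$ by
$$F(x)=\begin{cases}w(Aj+r)&\text{if }x=w(Dj+r),\\ w(Aj+r)+1&\text{if }w(Dj+r)<x<w(D(j+1)+r).\end{cases}$$
This map is monotone and satisfies $F(x+wD)=F(x)+wA$, so it lies in $\mathcal F$ by Theorem 1. Moreover, $F(x)$ is a multiple of $w$ exactly when $x=wN$ for an $N$ to which the rule applies. In that case $F(x)$ is $w$ times the result of the rule.

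Use the states of the machine as channel counts. For each rule of a transition from $p$ to $q$, add to the library a chain of layers from channel count $p$ to channel count $q$ that computes $F$ as in Lemma 4. Give the interior of each chain fresh, distinct channel counts.

A run of the machine from $(c,a,0)$ to $(c',0,0)$ yields a list that maps $[c;wu_1^a\mathbf 1]$ to $[c';w\mathbf 1]$. Conversely, any such list is a concatenation of complete chains. Its final size is a multiple of $w$. Going backwards, every chain therefore receives a multiple of $w$ and applies its rule legally. Hence the list describes a run of the machine from $(c,a,0)$ to $(c',0,0)$. ∎

## 4 Strides with One Base

In this section all strides are powers of $k\ge2$. We first eliminate the parts of a list that upsample and later return to the same scale. What remains is a downsampling phase followed by an upsampling phase.

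### 4.1 Transducers and Machines

A word $\alpha$ over $\{0,\dots,k-1\}^d$ denotes a vector $[\alpha]\in\mathbb N^d$, most significant digit first. A relation $R\subseteq\mathbb N^d\times\mathbb N^d$ is *$k$-rational* if a nondeterministic finite transducer accepts exactly the pairs $(\alpha,\beta)$ with $([\alpha],[\beta])\in R$. Leading zeros are immaterial, since transducers can add and remove them. We use the following standard facts, all of which are effective.

- Rational relations are closed under union, converse and composition. They map regular languages to regular languages [2].
- Relations and sets definable in Presburger arithmetic are recognized by finite automata in base $k$ [3]. In particular, such relations are $k$-rational.

A *machine* is a finite graph on a set $Q$ of states, with edges labelled $+1$, $-1$, $\times k$ or $\div k$. Each label acts on all coordinates of a vector, and $\div k$ rounds down. A *run* is a sequence of configurations in $Q\times\mathbb N^d$ that follows the edges.

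A layer becomes a path of such edges, ending with $-1$ and $+1$ to check positivity. So $R_{c,c'}$ is the reachability relation between two states of a machine, restricted to positive inputs.

### 4.2 Hills

The *depth* of a point on a path is the number of preceding multiplications minus the number of preceding divisions. A *hill* is a path, or a run, whose depth is never negative and ends at zero. The empty path is a hill.

By induction along a hill started at $v$, the value at a point of depth $h$ is
$$k^hv+t\mathbf 1, \tag{1}$$
where the integer $t$ does not depend on $v$. A hill therefore adds $e\mathbf 1$ for some integer $e$, its *effect*. It is executable from $v$ exactly when $\min v$ is at least some threshold. A *loop* is a hill from a state to itself with nonzero effect.

The main step is to show that a large effect always comes from a loop, however deep the hill is.

**Lemma 6.** *For every $T\ge1$ there is a $B\ge 1$ with the following property. Every hill run with effect $e$, where $|e|\ge B$, visits a configuration $(r,z)$ such that $\min z\ge T$ and $r$ has a loop whose effect has the sign of $e$.*

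Let $H_{p,q}$ relate the initial and final vectors of hill runs from $p$ to $q$. For $g,g'\in\mathbb N$, $\varepsilon\in\{-1,0,1\}$ and $P\ge1$, define the *piece*
$$\langle g,g',\varepsilon\rangle_P=\{(y,y')\mid y\ge g\mathbf 1,\ y'\ge g'\mathbf 1,\ y'=y+(g'-g+\varepsilon nP)\mathbf 1\text{ for some }n\in\mathbb N\}.$$
Its converse is $\langle g',g,-\varepsilon\rangle_P$.

**Lemma 7.** *One can compute a number $P$ and, for all $p,q\in Q$, a representation of $H_{p,q}$ as a finite union of pieces with period $P$.*

### 4.3 Ascending Systems

An *ascending system* with period $P$ is a finite graph whose edges carry labels $(b,\varepsilon,m,m')$, where $b\in\mathbb Z^d$, $\varepsilon\in\{-1,0,1\}$ and $m,m'\in\mathbb N^d$. Such an edge leads from $v\ge m$ to any
$$v'=kv+b+\varepsilon nP\mathbf 1\quad\text{with }n\in\mathbb N\text{ and }v'\ge m'.$$
We call $n$ the *count* of the step.

**Lemma 8.** *The reachability relation between two nodes of an ascending system is effectively $k$-rational.*

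**Theorem 3 (Rationality).** *If all strides of a library are powers of $k$, then for every $d\ge1$ and all $c,c'$, the relation $R_{c,c'}$ is $k$-rational. A transducer for it can be computed from the library.*

*Proof.* Take a run of the machine, and let $-\mu\le0$ be its least depth. Cut it at the divisions that first reach the depths $-1,\dots,-\mu$. Cut it also at the multiplications that leave the depths $-\mu,-\mu+1,\dots$ for the last time, up to the final depth. The parts between cuts are hills, so every run has the form
$$(\text{hill},\ \div k)^*\ \ \text{hill}\ \ (\times k,\ \text{hill})^*.$$

By Lemma 7, the middle hill is described by a Presburger formula. A multiplication followed by a piece is an edge of an ascending system. Hence the last part is $k$-rational by Lemma 8.

Read backwards, a division sends $v$ to $kv+a$ for any $a\in\{0,\dots,k-1\}^d$, and a piece becomes another piece. The condition $kv+a\ge g\mathbf 1$ is a lower bound on $v$. So the converse of the first part is also given by an ascending system.

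Compose the three relations, take the union over the two intermediate states, and restrict to positive inputs. ∎

**Corollary 1 (Dichotomy).** *For every finite set of strides $\mathcal S$ and every $d\ge1$, composability for $\mathcal S$-libraries of square layers is decidable if and only if $\mathcal S$ has one base.*

*Proof.* Combine Theorems 2 and 3. ∎

With one base, the transducer also handles symbolic shapes. For Presburger formulas $\varphi_1$ and $\varphi_2$, consider
$$\exists x,v,v'.\ \varphi_1(v)\wedge\varphi_2(v')\wedge\mathtt{composable}(x,[c;v],[c';v']).$$
This is the premise of (Cast-Base) when the two shapes are constrained separately. It holds exactly when the image of one regular language meets another, so it is decidable. For a fixed library and concrete shapes, running the transducer takes time polynomial in the number of digits.

*Remark 2.* Automata cannot be replaced by a smaller class of descriptions. Let $d=1$, and take a deterministic automaton $(q_0,\delta)$ for any set $X$ of positive integers in base $k$. Use its states as channel counts, together with fresh $c,c'$. Take the layers

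- $(c,\ n\mapsto n+a-1,\ \delta(q_0,a))$ for $1\le a<k$,
- $(q,\ n\mapsto kn+a,\ \delta(q,a))$ for all states $q$ and $0\le a<k$,
- $(q,\ n\mapsto n,\ c')$ for accepting $q$.

Then $\{n\mid(1,n)\in R_{c,c'}\}=X$. By Theorem 3, the sets of output sizes obtainable from a fixed input are thus exactly the sets of positive integers recognizable in base $k$.

## 5 Related Work

**Tensor Shape Checking.** The predicate and the satisfiability premise studied here come from Hattori et al. [14]. Other checkers solve the constraints of a given program [7,18] or test them during staged compilation [19]. We are not aware of earlier work that decides a property quantified over all lists of layers from a library.

**Machines with One Register.** Reachability for one integer register with polynomial updates is PSPACE-complete by Finkel, Göller and Haase [11]. Jaax and Kiefer [15] show hardness already for affine updates, and Fremont [12] treats affine updates without control states. These models have no division. Mazowiecki and Pilipczuk [16] allow doubling and halving of a bounded counter. Baier et al. [1] iterate a single linear map with rounding. Theorem 3 allows nondeterministic control, unbounded values and rounded division together, on any number of axes, and computes the whole reachability relation.

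Minsky [17] and Conway [9] obtain undecidability for one register by branching on divisibility. The exponent encoding in Theorem 2 is theirs. The idea of sending a wrong guess into a set that is never left appears in [15], where that set lies outside a bounded interval. To our knowledge, it was not known that monotone rounded affine maps suffice without any such branching, nor that any two multiplicatively independent strides generate all the maps of Theorem 1.

**Techniques.** The identity in Lemma 2 is a standard kind of floor identity [13, Chapter 3]. Lemma 1 parallels the generation of Connes's cyclic category by faces, degeneracies and rotations [8]. Cutting runs into hills is classical for counter automata [20]. The last step of Lemma 8 follows the regularity of prefix rewriting, due to Büchi and Caucal [4,5]. The dividing line in Corollary 1 is that of Cobham's theorem [6], which we do not use.

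## 6 Conclusion and Future Work

For square convolutions and transposed convolutions, satisfiability of `composable` is decidable exactly when the permitted strides share a base. With one base, a checker can compile the library into a transducer. With mixed strides, even a checker specialized to one library may have to approximate the premise of (Cast-Base).

We have not implemented the construction, and the following questions remain open.

- What is the complexity when the library is part of the input? Lemma 7 finds its pieces by enumeration and gives no useful bound.
- Does Theorem 3 have an analogue for rectangular kernels or for skip connections? Rectangular kernels of stride 1 already simulate vector addition systems with states.
- What happens when the two kinds of layers use different strides, for example 2 for upsampling and both 2 and 3 for downsampling? Lemma 2 needs both $\rho$ and $1/\rho$.

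## A Complete Proofs

### A.1 Properties of Size Maps

**Proof of Lemma 1.** For $H\in\mathcal H_K$, the function $\delta(x)=H(x)-x$ has period $K$. We use induction on $\sum_{x=0}^{K-1}(\delta(x)-\min\delta)$. If this sum is zero, $H$ is a translation.

Otherwise, choose $x$ such that $\delta(x)$ is maximal and $\delta(x-1)<\delta(x)$. Then $H(x-1)\le H(x)-2$, so $r=H(x)-1$ is not a value of $H$. By periodicity, neither is any integer congruent to $r$ modulo $K$.

Obtain $H'$ by lowering $H$ by 1 on the residue class of $x$. Then $H'\in\mathcal H_K$, and only that class is mapped to the class of $r$. Hence $H=e_{K,r}\circ H'$. The minimum of $\delta$ is unchanged and the sum decreases by 1, so the induction hypothesis applies to $H'$. ∎

**Proof of Lemma 2.** If $m$ divides $x$, then $\rho x$ is an integer and $\lfloor\lfloor\rho x\rfloor/\rho\rfloor=x$. Otherwise $\rho x-1<\lfloor\rho x\rfloor<\rho x$. Since $\rho>1$, this gives $x-1<\lfloor\rho x\rfloor/\rho<x$, and the floor is $x-1$. This proves the identity, so $e_{m,0}\in\mathcal F$. Conjugating by translations gives all $e_{m,r}$, and Lemma 1 applies. ∎

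**Proof of Lemma 3.** Identify each element of $G$ with its vector of exponents in $\mathbb Z^\Pi$. Let $V$ be the rational span of these vectors and $V_{\mathbb R}$ their real span. As $\mathcal S$ is mixed, $\dim V\ge2$. Let $\Lambda(\xi)=\sum_\ell\xi_\ell\log\ell$ on $V_{\mathbb R}$. By unique factorization, $\Lambda$ does not vanish at any nonzero point of $V$.

Each coordinate $\xi\mapsto\xi_\ell$ is a nonzero functional on $V$, and it vanishes at some nonzero point of $V$ because $\dim V\ge2$. It is therefore not a multiple of $\Lambda$, so it does not vanish identically on $\ker\Lambda$. A real vector space is not a finite union of proper subspaces. Hence some $\xi\in\ker\Lambda$ has all coordinates nonzero.

Consider the points of $V_{\mathbb R}$ that have the same coordinate signs as $\xi$ and satisfy $\Lambda>0$. They form a nonempty open cone. This cone contains a point of $V$ and, after scaling, an element $\rho$ of $G$. The same argument for $-\xi$ gives $\lambda$. Finally, $\Lambda>0$ means that $\rho,\lambda>1$. ∎

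**Proof of Lemma 4.** Write $F=f_s\circ\dots\circ f_1$ with generators $f_i$, and let $F_i=f_i\circ\dots\circ f_1$. Let $D$ be the product of all the divisors used. By induction on $i$, we have $F_i(x+D)=F_i(x)+A_i$, where $A_i$ is a positive multiple of the product of the divisors not yet used.

Choose $t\in\mathbb N$ with $F_i(1)+tA_i\ge1$ for all $i$. Now add $tD$, apply $f_1,\dots,f_s$, and subtract $tA_s$. On input $n\ge1$, the value after $f_i$ is $F_i(n)+tA_i\ge1$ by monotonicity. The final value is $F(n)$. ∎

**Proof of Lemma 5.** Take $s,t\in\mathcal S$ with non-proportional exponent vectors. Among the primes dividing $st$, let $\ell_1$ maximize and $\ell_2$ minimize the ratio $\mathrm{ord}_\ell(s)/\mathrm{ord}_\ell(t)\in[0,\infty]$. These two ratios differ. Put
$$u_1=s^{\mathrm{ord}_{\ell_2}(t)}\,t^{-\mathrm{ord}_{\ell_2}(s)},\qquad u_2=t^{\mathrm{ord}_{\ell_1}(s)}\,s^{-\mathrm{ord}_{\ell_1}(t)}.$$
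The exponent of $\ell$ in $u_1$ is $\mathrm{ord}_\ell(s)\,\mathrm{ord}_{\ell_2}(t)-\mathrm{ord}_\ell(t)\,\mathrm{ord}_{\ell_2}(s)$. This is nonnegative for all $\ell$, positive for $\ell_1$, and zero for $\ell_2$. The symmetric statement holds for $u_2$. ∎

### A.2 Properties of Hills

**Proof of Lemma 6.** Choose $J$ with $k^J>2|Q|(J+1)+2$, and put $B=Tk^J$.

*Case $e\ge B$.* Among the contiguous subruns that are themselves hills, choose one with the greatest effect $E\ge B$. We work inside this subrun and measure depth from its start. Put $\gamma=E/k^J$, so that $\gamma\ge T\ge1$. The *position* of a configuration of the form (1) is $t/k^h$. The position is $0$ at the start and $E$ at the end. A configuration is *shallow* if its depth is at most $J$.

From one shallow configuration to the next, the position rises by at most $\gamma$:

- A step $\pm1$ changes it by at most 1.
- A multiplication leaves it unchanged.
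- A division lowers it by an amount in $[0,1)$.
- An excursion to depths greater than $J$ is a hill starting at depth $J$. Its effect is at most $E$, so it raises the position by at most $E/k^J$.

For $2\le i\le k^J$, let $C_i$ be the last shallow configuration whose position is at most $i\gamma$. Its position lies in $((i-1)\gamma,i\gamma]$. The $C_i$ occur in order, and all shallow configurations from $C_2$ onwards have position greater than $\gamma$.

There are more than $|Q|(J+1)$ even indices $i$. So two of the corresponding $C_i$ have the same state and the same depth $h$. Their positions differ by more than $\gamma\ge1$. Thus the earlier value $v_1$ and the later value $v_2$ satisfy $v_2\ge v_1+k^h\mathbf 1$.

Let $(r,z)$ be a configuration of least depth $l$ between these two, endpoints included. It is shallow and has position greater than $\gamma$, so $\min z\ge T$ by (1). Let $\alpha$ be the path from the earlier configuration to $(r,z)$, and $\beta$ the path from $(r,z)$ to the later one. By the choice of $l$, the path "$\beta$, then $\alpha$" is a hill from $r$ to $r$.

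As a map on $\mathbb Z^d$, ignoring nonnegativity, $\alpha$ is monotone. It goes from depth $h$ to depth $l$ without passing below depth $0$, so
$$\alpha(y+k^h\mathbf 1)=\alpha(y)+k^l\mathbf 1. \tag{2}$$
The new hill therefore sends $z$ to $\alpha(v_2)\ge\alpha(v_1)+k^l\mathbf 1=z+k^l\mathbf 1$. It is a loop with positive effect.

*Case $e\le-B$.* Choose a subrun that is a hill with the least effect $-E$. Define positions using its final vector in place of $v$ in (1). Read in reverse order, the position goes from $0$ to $E$. By the four observations above, with the effect of an excursion now at least $-E$, it rises by at most $\gamma=E/k^J$ between consecutive shallow configurations.

The same selection, made in reverse order, gives two configurations with the same state and depth $h$. This time the earlier value $v_1$ and the later value $v_2$ satisfy $v_2\le v_1-k^h\mathbf 1$. As before, a configuration $(r,z)$ of least depth $l$ between them has $\min z\ge T$. Define $\alpha$ and $\beta$ in the original direction of time. By (2), the hill "$\beta$, then $\alpha$" sends $z$ to $\alpha(v_2)\le z-k^l\mathbf 1$. It is a loop with negative effect. ∎

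**Proof of Lemma 7.** A *certificate* for $\langle g,g',0\rangle_P$ at $(p,q)$ is a hill run from $(p,g\mathbf 1)$ to $(q,g'\mathbf 1)$. For $\varepsilon=\pm1$, a certificate consists of such a run together with a loop that is executable at one of its configurations. The effect $e$ of this loop must have sign $\varepsilon$ and divide $P$.

*Certified pieces are contained in $H_{p,q}$.* By (1), both endpoints of a hill run can be increased by any vector in $\mathbb N^d$. This settles $\varepsilon=0$. For $\varepsilon=\pm1$, let the loop be executable at $(r,z)$, at depth $h$, and let $n\in\mathbb N$.

- If $e>0$, insert $nPk^h/e$ copies of the loop. The value becomes $z+nPk^h\mathbf 1$, and the rest of the run ends at $(g'+nP)\mathbf 1$.
- If $e<0$, start from $(g+nP)\mathbf 1$ and arrive at $z+nPk^h\mathbf 1$. Insert $nPk^h/|e|$ copies of the loop to return to $z$. Each copy starts from a value at least $z$, so it is executable.

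Increasing both endpoints of these runs yields the whole piece.

*Finitely many certified pieces cover $H_{p,q}$.* For each state and sign for which a loop exists, fix one such loop. Let $P$ be the product of the absolute values of their effects. Let $T\ge1$ be such that all of them are executable from every $z$ with $\min z\ge T$. Take $B$ from Lemma 6.

A hill executable from $v$ is executable from $(\min v)\mathbf 1$. It therefore suffices to cover the pairs $(g\mathbf 1,g'\mathbf 1)\in H_{p,q}$, since pieces are closed under increasing both components by the same vector. Write $e=g'-g$.

- For each $e$ with $|e|<B$, the least possible $g$ gives a certified piece with $\varepsilon=0$ that covers all pairs with this effect.
- For $e\ge B$, Lemma 6 provides a certificate for $\langle g,g',1\rangle_P$. Within each residue class of $e$ modulo $P$, the pairs $(g,e)\in\mathbb N^2$ have finitely many minimal elements, by Dickson's lemma. Their pieces cover that class.
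- For $e\le-B$, argue in the same way with the pairs $(g',-e)$ and the pieces $\langle g,g',-1\rangle_P$.

*The pieces can be computed.* The family $(H_{p,q})$ is the least family that contains the identity at each $(p,p)$ and the steps $\pm1$, and is closed under two operations: composition, and enclosing a relation between an edge $\times k$ and an edge $\div k$.

Enumerate all certified pieces, for all periods. After each one, test whether the unions found so far have these closure properties. The test is a Presburger sentence. It succeeds eventually, because finitely many pieces cover every $H_{p,q}$. When it succeeds, the unions equal the $H_{p,q}$ by leastness.

Finally, pass to a common multiple of the periods. This splits each piece into finitely many pieces, according to the residue of $n$. ∎

### A.3 Properties of Ascending Systems

**Proof of Lemma 8.** Let $L$ bound the absolute values of all entries of the vectors $b,m,m'$ in the labels.

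*Step 1: at most three large counts are needed.* Consider a run $v_0,\dots,v_N$ with counts $n_1,\dots,n_N$. We take the count to be $0$ at steps with $\varepsilon=0$. Suppose that steps $i<j$ have the same sign $\varepsilon\neq 0$. Lowering $n_i$ by $\delta$ and raising $n_j$ by $k^{j-i}\delta$ changes $v_l$ by $-\varepsilon\delta Pk^{l-i}\mathbf 1$ for $i\le l<j$. It changes no other value.

For $\varepsilon=-1$, this only increases values, so all lower bounds still hold. Move all counts of negative steps to the last negative step. That step, if there is one, cuts the run into two segments. Within a segment, every step satisfies $v'\ge kv-L\mathbf 1$.

In each segment, consider a positive step $i$ with $n_i>2L$ that is not the last positive step of the segment. Move $n_i-2L$ from it to that last step. The new $v_i$ is at least $(2LP-L)\mathbf 1\ge L\mathbf 1$. The following values in the segment are also at least $L\mathbf 1$, because $kL-L\ge L$. All lower bounds therefore still hold.

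After these moves, at most three steps have a count greater than $2L$. Each single edge defines a Presburger relation. The reachability relation is thus a finite union of compositions of at most three edge relations and at most four reachability relations with counts bounded by $2L$. Bounded counts can be absorbed into $b$ by using finitely many edges. It remains to treat systems in which every edge has $\varepsilon=0$. We enlarge $L$ accordingly.

*Step 2: systems without counts.* Consider a run with $v_i=kv_{i-1}+b_i$ and final value $y=v_N$. Put
$$z_i=\lfloor y/k^{N-i}\rfloor,\qquad o_i=v_i-z_i.$$
Since $y/k^{N-i}-v_i=\sum_{j>i}k^{i-j}b_j$ lies in $[-L,L]^d$, so does $o_i$. If $a_1,\dots,a_N$ are the last $N$ digits of $y$, then
$$z_i=kz_{i-1}+a_i,\qquad o_i=ko_{i-1}+b_i-a_i,\qquad o_N=0. \tag{3}$$

Let $\bar z=\min(z,2L\mathbf 1)$. Then $\bar z_i$ is determined by $\bar z_{i-1}$ and $a_i$. For $o\in[-L,L]^d$ and any lower bound $m$ in a label, $z+o\ge m$ holds exactly when $\bar z+o\ge m$.

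A finite automaton can therefore store the current node, $o_i$ and $\bar z_i$. It reads the digits $a_i$, guesses the edges, checks (3) and the lower bounds, and accepts at the target node when $o=0$. Every run gives an accepting computation. Conversely, every accepting computation, started with $\bar z_0$ for some $z_0\in\mathbb N^d$, gives the run $v_i=z_i+o_i$.

Let $W_{o,\zeta}$ be the regular language accepted from the source node with initial values $o$ and $\zeta$. The reachability relation is the union, over the finitely many pairs $(o,\zeta)$, of the compositions of
$$\{(z+o,\,z)\in\mathbb N^d\times\mathbb N^d\mid\bar z=\zeta\}\qquad\text{and}\qquad\{(z,\ k^{|\alpha|}z+[\alpha])\mid z\in\mathbb N^d,\ \alpha\in W_{o,\zeta}\}.$$
The first relation is Presburger-definable. The second is recognized by a transducer that copies its input and appends a word of $W_{o,\zeta}$. Both are $k$-rational, and every construction above is effective. ∎
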